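# A Quasi-Polynomial Threshold for Convex Bounds on the 0–1 Label Ranking Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Label ranking algorithms often minimize a convex upper bound on the ranking error. We ask how tight such a bound can be for the 0–1 error of Dekel, Manning and Singer, which charges a ranking of $k$ labels whenever it violates some edge of a preference graph. With one score per label, a convex bound can be tight to within a factor of $k$. We allow any fixed encoding of rankings in $\mathbb R^d$, any convex loss and any randomized decoder. We prove that for every fixed $\gamma\in(0,1/3]$, the least dimension at which the factor drops to $O(k^{1-\gamma})$ is $k^{\Theta(\log k)}$. For graphs with at most $m\le k$ edges, every bound of polynomial dimension loses a factor of $m^{1-o(1)}$, so counting violated edges is nearly optimal. The lower bound uses only two preference graphs. The construction that attains the threshold is based on binary search along cycles, and is not claimed to be efficient.

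## 1 Introduction

This paper studies the price of convexity in label ranking. In the framework of Dekel, Manning and Singer [8], each instance comes with a directed graph of preferences over $k$ labels. A decomposition procedure splits the graph into subgraphs, and a ranking pays for each subgraph in which it violates an edge. Single edges give the disagreement error, out-stars give the domination error, and the undivided graph gives the 0–1 error. Their algorithm rests on one inequality, which bounds the error on a subgraph by a convex function of the $k$ label scores. On a long cycle of preferences this inequality is loose by a factor of order $k$.

A natural remedy is to represent a ranking by more than $k$ numbers, as structured prediction methods do [12]. For the disagreement error this works perfectly, since the error is linear in the indicators of the ordered pairs of labels. One might hope that triples, quadruples or some better designed features would help similarly with larger subgraphs.

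We show that for the 0–1 error they help very little. In any dimension $k^{o(\log k)}$, every convex bound loses a factor of $k^{1-o(1)}$. The log-linear loss of [8] loses $O(k\log k)$, up to an additive $1/4$ that our lower bound also permits. It is therefore optimal to within $k^{o(1)}$ throughout this range. The range cannot be extended, because dimension $k^{O(\log k)}$ admits a bound that loses only $O(k^{2/3})$. The obstruction depends on the decomposition: for the domination error, dimension $k^2$ already gives $O(\log^2k)$.

The closest earlier limitations concern exact consistency. Common pairwise losses are inconsistent for the disagreement error [9], as are all convex losses on scores [5]. Ramaswamy and Agarwal [14] showed that consistency for this error requires dimension about $k^2/2$. Such results do not quantify the cost of inconsistency, and approximation can be far cheaper than exactness. For example, the Jaccard measure needs exponential dimension for consistency but only polynomial dimension for approximation [17]. Our question is closer in spirit to the lower bounds for learning halfspaces with a fixed feature map and a convex loss [7].

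Several of our tools are borrowed. The hard instance resembles the connectivity game of Karchmer and Wigderson [11], whose complexity is also of order $\log^2k$. We pass from degree to dimension by Sherstov's pattern matrix method [15]. The fact that equal feature means defeat every convex loss appears in work on concept erasure [2]. The rounding in our construction follows the two-stage plan used for minimum label cut [16], together with a theorem of Fox, Keevash and Sudakov [10].

Sec. 2 defines convex bounds and their ratio. We prove the lower bound in Sec. 3, give the matching construction in Sec. 4, and list what remains open in Sec. 5.

## 2 Problem Setting

Let $\mathcal Y$ be a set of $k$ labels. A *ranking* is a bijection $\sigma:\mathcal Y\to\{1,\dots,k\}$, where position 1 is the best, and $\Pi$ is the set of all rankings. A ranking *violates* an edge $e$ if $\sigma(\mathrm{init}(e))>\sigma(\mathrm{term}(e))$. A *preference graph* $G$ is a simple directed graph on $\mathcal Y$, which we identify with its edge set. We set $\delta(\sigma,G)=1$ if $\sigma$ violates an edge of $G$, and $\delta(\sigma,G)=0$ otherwise. Throughout, $\log$ is the binary logarithm.

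A *convex bound of dimension $d$* consists of a convex set $U\subseteq\mathbb R^d$, a decoder that maps each $u\in U$ to a random ranking $D(u)$, and a convex loss $\psi_G:U\to\mathbb R$ for each preference graph, such that

$$\mathbb E\,\delta(D(u),G)\le\psi_G(u)\qquad\text{for all }u,G. \tag{1}$$

The bound has *ratio* $\alpha$ if there is an encoding $z:\Pi\to U$ such that

$$\psi_G(z(\sigma))\le\alpha\,\delta(\sigma,G)\qquad\text{for all }\sigma,G. \tag{2}$$

We also consider bounds that need only hold for graphs with at most $m$ edges. Averaging Eqs. (1) and (2) over subgraphs gives the same inequalities for the generalized error of [8], under any decomposition into subgraphs of that size.

The ratio is the guarantee that a convex bound offers a learner. Suppose that a class of predictors contains the encoding of some ranker. Then a minimizer of the loss over the class has expected training error at most $\alpha$ times that of the ranker.

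Requiring an encoding is not a real restriction. Suppose only that $\inf_u\mathbb E_p\psi_G(u)\le\alpha\min_\sigma\mathbb E_p\delta(\sigma,G)$ for every distribution $p$ over graphs. The minimax theorem then supplies points $z(\sigma)$ that satisfy Eq. (2) up to an arbitrarily small additive term. Our lower bound tolerates an additive term of $1/4$.

Three bounds serve as baselines. The first is the loss of [8], which decodes $u\in\mathbb R^k$ by sorting and sets

$$\psi_G(u)=\log\Big(1+\sum_{e\in G}\exp\big(u_{\mathrm{term}(e)}-u_{\mathrm{init}(e)}\big)\Big).$$

With $z(\sigma)=-\ln(8k^2)\,\sigma$, it satisfies Eq. (2) for $\alpha=k\log(8k^2)$, up to an additive $1/4$. The second is the hinge loss $\max_{e\in G}(1+u_{\mathrm{term}(e)}-u_{\mathrm{init}(e)})_+$, which has ratio $k$ with $z(\sigma)=-\sigma$.

The third uses the *pairwise encoding*, whose coordinate $z_e(\sigma)$ indicates that $\sigma$ violates the ordered pair $e$. Here $U$ is the convex hull of $z(\Pi)$, and the decoder samples from a distribution under which $z$ has mean $u$. The loss $\sum_{e\in G}u_e$ then has ratio $m$ on graphs with at most $m$ edges.

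Thus dimension $k^2$ suffices for ratio $\min(m,k)$. We next show that no polynomial dimension does much better.

## 3 Bounding the Dimension from Below

We will split a cycle into its even and odd edges. Every ranking violates at least one of the two halves. We show that affine functions of a short encoding can hardly tell which half, even when a single edge is violated.

The argument needs a fact about polynomials. Let $N=2^n$, index coordinates by $0,\dots,N-1$, and let $x^t\in\{0,1\}^N$ consist of $t$ ones followed by zeros. Determining the parity of $t$ from $x^t$ is the ordered search problem. The degree bounds of [3, 4] for this problem become vacuous when the advantage is close to $1/N$, which is the case we need. We therefore use the following lemma. Its quadratic case is essentially the classical logarithmic bound on triangular truncation [13].

**Lemma 1** *Let $Q$ be a real multilinear polynomial of degree at most $r$ with $|Q|\le1$ on $\{0,1\}^N$. Then*

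$$\sum_{t=0}^{N-1}\big|Q(x^{t+1})-Q(x^t)\big|\le2^{7r}\binom{n+r}{r}.$$

**Proof** We first bound $Q$ at complex points. By Bernstein's inequality, a univariate polynomial of degree at most $r$ with modulus at most 1 on $[-1,1]$ has modulus at most $(2|s|+1)^r$ at any $s\in\mathbb C$. Let $\zeta\in\mathbb C^N$ satisfy $|\zeta_i|\le1$ for all $i$, and define

$$g(s,s')=Q\Big(\tfrac12+\tfrac s5\big(\mathrm{Re}\,\zeta-\tfrac12\big)+\tfrac{s'}5\,\mathrm{Im}\,\zeta\Big).$$

For $s,s'\in[-1,1]$ the argument of $Q$ lies in $[0,1]^N$, so $|g|\le1$ there by multilinearity. Applying Bernstein's inequality to each variable in turn gives

$$|Q(\zeta)|=\big|g(5,5\sqrt{-1})\big|\le121^r\le2^{7r}. \tag{3}$$

Write $Q=\sum_Sc_S\prod_{i\in S}x_i$, so that $Q(x^{t+1})-Q(x^t)=\sum_{\max S=t}c_S$. Regard indices as $n$-bit strings, most significant bit first, and let $t_{<j}$ be the first $j-1$ bits of $t$. The indices smaller than $t$ are partitioned into the sets

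$$B_j(t)=\{i:\ i_{<j}=t_{<j},\ i_j=0,\ t_j=1\},\qquad j=1,\dots,n.$$

The *profile* of a set $S$ with maximum $t$ is the vector $a$ with $a_j=|S\cap B_j(t)|$. Let $\Delta_{t,a}$ be the sum of $c_S$ over the sets with maximum $t$ and profile $a$. At most $\binom{n+r}r$ profiles occur, so it suffices to prove that $\sum_t|\Delta_{t,a}|\le2^{7r}$ for each $a$.

Fix $a$, let $J=\{j:a_j>0\}$, and let $T$ be the set of indices whose bits in $J$ are all ones. Note that $\Delta_{t,a}=0$ for $t\notin T$. For $i\notin T$, let $j(i)$ be the first $j\in J$ with $i_j=0$. Draw $\omega$, and $\xi_{j,\pi}$ for all $j\in J$ and $\pi\in\{0,1\}^{j-1}$, independently and uniformly from the unit circle. Set

$$\zeta_i=\xi_{j(i),\,i_{<j(i)}}\quad(i\notin T),\qquad\quad\zeta_t=\mathrm{sign}(\Delta_{t,a})\,\omega\prod_{j\in J}\xi_{j,\,t_{<j}}^{-a_j}\quad(t\in T).$$

The expectation of $\omega^{-1}\prod_{i\in S}\zeta_i$ vanishes unless every random phase cancels. Cancelling $\omega$ requires $S\cap T$ to be a single index $t$. For $j\in J$, the indices outside $T$ that carry the phase $\xi_{j,t_{<j}}$ are exactly those of $B_j(t)$. The other phases therefore cancel exactly when the rest of $S$ consists of $a_j$ elements from each $B_j(t)$. This says that $S$ has maximum $t$ and profile $a$. Hence $\mathbb E[\omega^{-1}Q(\zeta)]=\sum_t|\Delta_{t,a}|$, and Eq. (3) completes the proof. ∎

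The next theorem shows that every short encoding confuses two populations of rankings that obey contradictory preferences.

**Theorem 2** *Let $2\le m\le k$, let $0<\gamma\le1$, and put $c(\gamma)=\gamma^2/(200\log(2/\gamma))$. Assume that*

$$1\le d\le k^{\,c(\gamma)\log m-2}.$$

*For every map $z:\Pi\to\mathbb R^d$ there are two matchings $G_0,G_1$ of equal size at most $m$, whose union is a directed cycle, and two distributions $\mu_0,\mu_1$ on $\Pi$, such that*

$$\mathbb E_{\mu_0}z=\mathbb E_{\mu_1}z\qquad\text{and}\qquad\tfrac12\,\mathbb E_{\mu_0}\delta(\sigma,G_0)+\tfrac12\,\mathbb E_{\mu_1}\delta(\sigma,G_1)\le m^{\gamma-1}.$$

**Proof** Let $M=\log m$ and $L=\log(2/\gamma)\ge1$. The assumption forces $c(\gamma)M\ge2$, and hence $\gamma M\ge400$. Define

$$n=\lfloor(1-\gamma/4)M\rfloor-2,\quad N=2^n,\quad w=\lfloor k^{\gamma/4}\rfloor,\quad r_0=\frac{\gamma M}{40L},\quad r=\lfloor r_0\rfloor.$$

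Then $m^{1-\gamma/4}/8\le N\le m^{1-\gamma/4}/4$, $\;2wN+2\le k$, $\;r\ge10$ and $w\ge k^{\gamma/5}$. In particular,

$$w^{r+1}\ge k^{\gamma r_0/5}=k^{c(\gamma)M}\ge dk^2\ge(d+1)N^2. \tag{4}$$

We first describe the rankings. Arrange $2wN$ labels in layers $0,\dots,N-1$. Layer $i$ holds the labels $(i,j,\beta)$ with $1\le j\le w$ and $\beta\in\{0,1\}$. Two more labels, $v_{-1}$ and $v_N$, form layers $-1$ and $N$. A table $X\in\{0,1\}^{N\times w}$ assigns the bit $X_{ij}\oplus\beta$ to the label $(i,j,\beta)$. The bit of $v_{-1}$ is always 1, and the bit of $v_N$ is always 0. The ranking $\sigma_X$ lists the labels with bit 0 by increasing layer, then the labels with bit 1 by increasing layer, and then the unused labels. Remaining ties are broken in a fixed way.

We next describe the graphs. A *selection* $V$ picks one label $v_i=(i,j_i,\beta_i)$ from each layer $0\le i<N$. Let $X_V\in\{0,1\}^N$ be the string of bits of the selected labels. The selection defines a cycle with edges $e_t=(v_{t-1},v_t)$ for $0\le t\le N$ and $e_{N+1}=(v_N,v_{-1})$. Let $G_0^V$ and $G_1^V$ consist of its edges of even and odd index, respectively. Each is a matching with $N/2+1\le m$ edges. If $X_V=x^t$, then $e_t$ is the only edge of the cycle that $\sigma_X$ violates.

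Let $c_V\ge0$ be the minimum of $\mathbb E_{\mu_0}\delta(\sigma_X,G_0^V)+\mathbb E_{\mu_1}\delta(\sigma_X,G_1^V)$ over all pairs of distributions on tables under which $z(\sigma_X)$ has the same mean. Let $\bar c$ be the average of $c_V$ over a uniformly random selection. It suffices to prove that $\bar c/2\le m^{\gamma-1}$.

The linear program defining $c_V$ is feasible and bounded. Its dual maximizes $a_0+a_1$ over $a_0,a_1\in\mathbb R$ and $\theta\in\mathbb R^d$, subject to

$$a_0+\theta\cdot z(\sigma_X)\le\delta(\sigma_X,G_0^V),\qquad a_1-\theta\cdot z(\sigma_X)\le\delta(\sigma_X,G_1^V)\qquad\text{for all }X.$$

For an optimal dual solution, the function $F_V(X)=a_0+\theta\cdot z(\sigma_X)$ satisfies

$$c_V-\delta(\sigma_X,G_1^V)\le F_V(X)\le\delta(\sigma_X,G_0^V).$$

In particular $|F_V|\le1$. Taking $X$ uniform, define $P(x)=\mathbb E_V\,\mathbb E_X[F_V(X)\mid X_V=x]$. Then $|P|\le1$, and

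$$P(x^t)\ge\bar c\ \text{ for even }t,\qquad P(x^t)\le0\ \text{ for odd }t. \tag{5}$$

We now show that $P$ is uniformly close to a polynomial of degree $r$. Let $\chi_S(x)=\prod_{i\in S}(-1)^{x_i}$ and $\chi_{S,j}(X)=\prod_{i\in S}(-1)^{X_{i,j_i}}$. With inner products taken under the uniform distribution on tables, expanding the indicator of $X_V=x$ gives

$$P(x)=\sum_S\chi_S(x)\;\mathbb E_V\big[\chi_S(\beta)\,\langle F_V,\chi_{S,j}\rangle\big].$$

Let $Q$ be the sum of the terms with $|S|\le r$. Let $\Gamma$ be the orthogonal projection onto the span of the constant function and the $d$ coordinates of $z(\sigma_X)$. This span does not depend on $V$, and it contains every $F_V$. By the Cauchy–Schwarz inequality, for every $x\in\{0,1\}^N$,

$$
\begin{aligned}
|P(x)-Q(x)|^2&\le\mathbb E_V\Big\|\sum_{|S|>r}\chi_S(x)\chi_S(\beta)\,\Gamma\chi_{S,j}\Big\|^2\\
&=\sum_{|S|>r}\mathbb E_j\|\Gamma\chi_{S,j}\|^2\ \le\ \frac{\mathrm{tr}\,\Gamma}{w^{r+1}}\ \le\ \frac1{N^2}.
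\end{aligned}
$$

The equality follows by averaging over $\beta$. For the next step, note that distinct pairs $(S,(j_i)_{i\in S})$ give distinct members of the orthonormal basis of characters, and each value of $(j_i)_{i\in S}$ has probability $w^{-|S|}$. The last step uses $\mathrm{tr}\,\Gamma\le d+1$ and Eq. (4).

It follows that $|Q|\le2$. By Eq. (5), each difference $|Q(x^{t+1})-Q(x^t)|$ is at least $\bar c-2/N$. Applying Lemma 1 to $Q/2$ yields

$$\frac{\bar c}2\le\frac1N\Big(2^{7r}\binom{n+r}r+1\Big).$$

Since $n,r_0\le M$, and $(256eM/s)^s$ increases with $s$ on $(0,M]$,

$$2^{7r}\binom{n+r}r\le\Big(\frac{256eM}{r}\Big)^r\le\Big(\frac{256eM}{r_0}\Big)^{r_0}=\big(5120e\,L\,2^L\big)^{r_0}\le2^{16Lr_0}=m^{0.4\gamma}.$$

Therefore $\bar c/2\le16\,m^{0.65\gamma-1}\le m^{\gamma-1}$, where the last step uses $\gamma M\ge400$. ∎

**Corollary 3** *Under the assumptions of Thm. 2, every convex bound of dimension $d$ for graphs with at most $m$ edges has ratio at least $m^{1-\gamma}/2$. If Eq. (2) is relaxed by an additive $1/4$, the ratio is at least $m^{1-\gamma}/4$.*

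**Proof** Apply Thm. 2 to the encoding, and let $\bar u\in U$ be the common mean. Every ranking violates $G_0$ or $G_1$. By Eq. (1) and Jensen's inequality,

$$\tfrac12\le\tfrac12\psi_{G_0}(\bar u)+\tfrac12\psi_{G_1}(\bar u)\le\tfrac12\,\mathbb E_{\mu_0}\psi_{G_0}(z(\sigma))+\tfrac12\,\mathbb E_{\mu_1}\psi_{G_1}(z(\sigma)).$$

By Eq. (2), the right-hand side is at most $\alpha m^{\gamma-1}$, plus $1/4$ in the relaxed case. ∎

If $m\to\infty$ and $d=k^{o(\log m)}$, the corollary eventually applies with any fixed $\gamma$, so the ratio is at least $m^{1-o(1)}$. A bound for larger graphs is also a bound for graphs with at most $k$ edges. Hence, in any polynomial dimension $d\ge k^2$, the best ratio is $\min(m,k)^{1-o(1)}$.

Thm. 2 also describes a concrete failure of learning. Draw a fair bit $i$, let the instance be a ranking $\sigma\sim\mu_i$, and let the supervision be $G_i$. The ranker that simply returns its instance has 0–1 error at most $m^{\gamma-1}$. Now take any predictor $f(z(\sigma))$ with $f$ affine, with any number of outputs, and any convex loss. By Jensen's inequality, the constant predictor $f(\bar u)$ has no greater loss. Yet a constant predictor has error at least $1/2$ under every decoder. The loss may even be chosen with knowledge of the distribution. Only the features $z$ must be fixed in advance.

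## 4 A Matching Construction

The dimension in Thm. 2 reflects the cost of binary search. We now show that an encoding which records binary searches gives a polynomial improvement, simultaneously for all preference graphs. In this section a cycle is any directed cycle on $\mathcal Y$, including cycles of length two.

The procedure in Fig. 1 cuts a cycle into arcs at given pivots and returns one arc. It maintains the invariant $\sigma(p_i)\ge\sigma(p_j)$. The positions therefore cannot increase all along the returned arc, so this arc contains a violated edge.

> INPUT: a ranking $\sigma$, and a cycle with pivots $p_0,\dots,p_{q-1},\,p_q=p_0$ in cyclic order
>
> INITIALIZE: $i=0$, $\;j=q$
>
> ITERATE: While $j-i>1$
>
> $\qquad l=\lfloor(i+j)/2\rfloor$
>
> $\qquad$ If $\sigma(p_i)\ge\sigma(p_l)$ set $j=l$, and otherwise set $i=l$
>
> OUTPUT: the arc from $p_i$ to $p_j$

Figure 1: Locating a violated edge on a cycle.

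To decode, we need to remove cycles cheaply. The following lemma adapts Corollary 1.3 of [10], and its proof, to the case where only some edges may be removed.

**Lemma 4** *Let $R$ be a positive integer. Suppose that some edges of a loopless directed graph on $\nu$ vertices are marked, and that every cycle contains at least $R$ marked edges. Then the graph can be made acyclic by removing at most $96\nu^2/R^2$ marked edges.*

**Proof** If $R\le9$, remove all marked edges. Otherwise use induction on $\nu$, the case $\nu=1$ being trivial. Measure the length of a path by its number of marked edges. Fix a vertex $v$ and let $\rho=\lfloor(R-1)/2\rfloor$. The out-ball and the in-ball of radius $\rho$ around $v$ meet only in $v$. Reversing all edges if necessary, assume that the out-ball has at most $(\nu+1)/2$ vertices.

Let $S_i$ be the out-ball of radius $i$, and put $B_i=|S_i|$ and $n_i=B_i-B_{i-1}$. An edge leaving $S_i$ is marked, and goes from distance exactly $i$ to distance exactly $i+1$. There are at most $n_in_{i+1}$ such edges.

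Let $\theta=64\nu/R^2$. We claim that $n_in_{i+1}\le\theta B_i$ for some $1\le i<\rho$. Suppose not. Taking $i=1$ gives $B_2\ge n_2>\theta$. For $j\ge1$ with $2j+2\le\rho$ we then have

$$B_{2j+2}=B_{2j}+n_{2j+1}+n_{2j+2}>B_{2j}+2\sqrt{\theta B_{2j}}\ge\big(\sqrt{B_{2j}}+\sqrt\theta/2\big)^2.$$

Hence $\sqrt{B_\rho}>(\lfloor\rho/2\rfloor+1)\sqrt\theta/2\ge R\sqrt\theta/8=\sqrt\nu$, a contradiction.

Take $i$ as in the claim and remove the edges leaving $S_i$. Since $\nu-B_i\ge\lfloor\nu/2\rfloor\ge\nu/3$, there are at most $192B_i(\nu-B_i)/R^2$ of them. Every remaining cycle lies within $S_i$ or within its complement. By induction, another $96\big(B_i^2+(\nu-B_i)^2\big)/R^2$ removals suffice. The total is at most $96\nu^2/R^2$. ∎

**Theorem 5** *For every $k\ge2$ and $0<\gamma\le1/3$ there is a convex bound for all preference graphs, with a randomized decoder, that has ratio $20k^{1-\gamma}$ and dimension $k^{O(1+\gamma^2\log k)}$.*

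**Proof** Let $b=\lfloor k^{1-3\gamma}\rfloor$, $\;s=\lceil(k/b)\ln(2k)\rceil$ and $h=\lceil\log s\rceil$.

We begin by choosing pivots. Say that a set of labels *splits* a cycle of length greater than $b$ if it meets every run of $b$ consecutive vertices of the cycle. A set formed by $s$ independent uniform draws fails to split a given cycle with probability at most $ke^{-bs/k}\le1/2$. There are fewer than $2^{k^2}$ cycles. Hence there is a family $\mathcal K$ of $k^2$ nonempty sets, each of size at most $s$, such that every cycle longer than $b$ is split by a member of $\mathcal K$.

For each such cycle, fix a member that splits it, and use its labels on the cycle as pivots. For a cycle of length at most $b$, use a single vertex as the only pivot, so that no comparison is made. In both cases every arc has at most $b$ edges, and Fig. 1 makes at most $h$ comparisons.

A *test* is a conjunction of $h$ comparisons $\sigma(y)\ge\sigma(y')$, all among the labels of one member of $\mathcal K$. We allow $y=y'$, so shorter and empty conjunctions are included. The event that Fig. 1 returns a given arc of a given cycle is a test. The encoding $z(\sigma)$ has one coordinate for each test and each ordered pair $e$ of distinct labels. This coordinate indicates that $\sigma$ passes the test and violates $e$. Thus $d\le k^4s^{2h}$, and

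$$\log d=O(\log k+\log^2s)=O(\log k+\gamma^2\log^2k).$$

Let $U$ be the convex hull of $z(\Pi)$, let $\alpha=20k^{1-\gamma}$, and define

$$\varepsilon_G(u)=\min\big\{\mathbb E_\mu\delta(\sigma,G):\ \mathbb E_\mu z=u\big\},\qquad\psi_G=\alpha\,\varepsilon_G,$$

where $\mu$ ranges over distributions on $\Pi$. These losses are convex and satisfy Eq. (2). It remains to find a decoder that satisfies Eq. (1).

Fix $u\in U$ and a distribution $p$ over preference graphs, and let $\eta=\mathbb E_p\,\varepsilon_G(u)$. We will find a ranking $\tau$ with $\mathbb E_p\,\delta(\tau,G)\le\alpha\eta$. Since $p$ is arbitrary, the minimax theorem for the finite game with payoff $\delta(\tau,G)-\psi_G(u)$ then gives the required distribution of $D(u)$.

Let $x_e$ be the coordinate of $u$ for the edge $e$ and the empty test. Given a cycle $C$ and an edge $e\in C$, let $y_e$ be the coordinate for $e$ and the test that the search on $C$ returns the arc containing $e$. Under *every* distribution with mean $u$, these coordinates are the probabilities of the corresponding events. In particular, this holds for the distribution that attains $\varepsilon_G(u)$. Hence $0\le y_e\le x_e$, and $x_e\le\varepsilon_G(u)$ whenever $e\in G$. Since the returned arc contains between 1 and $b$ violated edges, we also have

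$$\sum_{e\in C}y_e\ge1,\qquad\quad\sum_{e\in C\cap G}y_e\le b\,\varepsilon_G(u)\quad\text{for all }G. \tag{6}$$

Let $W_e=\Pr_p[e\in G]$, and mark the edges with $W_e\le2b\eta$. Averaging the second inequality of Eq. (6) over $p$ gives $\sum_{e\in C}y_eW_e\le b\eta$. The unmarked edges of $C$ therefore contribute at most $1/2$ to $\sum_{e\in C} y_e$, and the marked edges contribute at least $1/2$.

Put $A=(bk^2)^{1/3}\le k^{1-\gamma}$ and $R=\lceil6A\rceil\le7A$. Let $H$ be the graph of all edges with $x_e\le1/(2R)$. Since $y_e\le x_e$, every cycle of $H$ contains at least $R$ marked edges. By Lemma 4, we can make $H$ acyclic by removing at most $96k^2/R^2$ marked edges. Let $\tau$ be a topological order of what remains.

If $\tau$ violates $G$, then $G$ contains an edge outside $H$ or a removed edge. In the first case $\varepsilon_G(u)>1/(2R)$, which has probability at most $2R\eta$ by Markov's inequality. Each removed edge belongs to $G$ with probability at most $2b\eta$. Therefore

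$$\mathbb E_p\,\delta(\tau,G)\le\Big(2R+\frac{192\,bk^2}{R^2}\Big)\eta\le\Big(14+\frac{16}3\Big)A\eta\le\alpha\eta.\qquad∎$$

Now fix $\gamma\in(0,1/3]$. Thm. 5 attains ratio $O(k^{1-\gamma})$ in dimension $k^{O(\log k)}$. Corollary 3, applied with $m=k$ and with $\gamma/2$ in place of $\gamma$, shows that this ratio requires dimension $k^{\Omega(\log k)}$. The least dimension is thus $k^{\Theta(\log k)}$.

For comparison we consider the domination error, whose loss performed best in the experiments of [8]. Its subgraphs are out-stars, so it separates the edges of a matching, and the example of Thm. 2 does not apply. The next proposition is an application of standard region growing with exponential radii [1]. Closely related roundings are known for polymatroidal networks [6].

**Proposition 6** *For out-stars there is a convex bound, with a randomized decoder, of dimension at most $k^2$ and ratio $O(\log^2k)$.*

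**Proof** Use the pairwise encoding and regard $u_e$ as the length of $e$. Every cycle has length at least 1. Let $\kappa=2\ln k$, $\;\alpha=2e\kappa(2+\log k)$ and $\psi_G(u)=\alpha\max_{e\in G}u_e$. Then Eq. (2) holds.

To order a set $A$ of at least two labels, pick $v\in A$. Within $A$, the open out-ball and in-ball of radius $1/2$ around $v$ meet only in $v$. Choose the smaller, and let $\ell(y)$ be the corresponding distance from or to $v$. Draw $\theta\in[0,1/2)$ with density proportional to $e^{-\kappa\theta}$, and let $S=\{y\in A:\ell(y)\le\theta\}$. Place $S$ last in the case of an out-ball and first in the case of an in-ball. Then recurse on $S$ and $A\setminus S$.

Consider a star with center $y$ whose longest edge has length $\epsilon$. Eq. (1) is trivial if $\kappa\epsilon>1$, so assume $\kappa\epsilon\le1$. A split can violate an edge of the star only if $y\in A$ and $|\theta-\ell(y)|\le\epsilon$. Given the earlier splits, this has probability at most

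$$2e\kappa\epsilon\,\frac{e^{-\kappa\ell(y)}}{1-1/k}\le2e\kappa\epsilon\Big(\Pr[y\in S]+\frac1{k-1}\Big).$$

The label $y$ takes part in at most $k-1$ splits. It falls in $S$ in at most $1+\log k$ of them, because $|S|-1\le(|A|-1)/2$. Summing over the splits bounds the probability of a violation by $\alpha\epsilon$. ∎

## 5 Summary

We determined the dimension at which convex bounds on the 0–1 error become polynomially tighter than bounds based on label scores. Every convex bound of dimension $k^{o(\log k)}$ loses a factor of $k^{1-o(1)}$, while dimension $k^{O(\log k)}$ suffices for a factor of $O(k^{2/3})$. The disagreement and domination errors behave differently, admitting ratios $1$ and $O(\log^2k)$ in dimension $k^2$.

The lower bound is asymptotic, and we made no attempt to optimize its constants. It concerns encodings fixed before the data are seen. It does not address features learned from the data, or approximate consistency over unrestricted predictors. Two quantitative questions remain open. As functions of $\gamma$, the exponents in Thms. 2 and 5 differ by a factor of order $\log(2/\gamma)$. We also do not know whether quasi-polynomial dimension permits a ratio below the order of $k^{2/3}$.

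## References

[1] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996.

[2] N. Belrose, D. Schneider-Joseph, S. Ravfogel, R. Cotterell, E. Raff, and S. Biderman. LEACE: Perfect linear concept erasure in closed form. NeurIPS, 2023.

[3] H. Buhrman and R. de Wolf. A lower bound for quantum search of an ordered list. *Information Processing Letters*, 70(5), 1999.

[4] M. Bun and N. Voronova. Approximate degree lower bounds for oracle identification problems. arXiv:2303.03921, 2023.

[5] C. Calauzènes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. NIPS 25, 2012.

[6] C. Chekuri, S. Kannan, A. Raja, and P. Viswanath. Multicommodity flows and cuts in polymatroidal networks. ITCS, 2012.

[7] A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. COLT, 2014.

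[8] O. Dekel, C. D. Manning, and Y. Singer. Log-linear models for label ranking. NIPS 16, 2003.

[9] J. C. Duchi, L. W. Mackey, and M. I. Jordan. On the consistency of ranking algorithms. ICML, 2010.

[10] J. Fox, P. Keevash, and B. Sudakov. Directed graphs without short cycles. arXiv:0809.4690, 2008.

[11] M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 3(2), 1990.

[12] A. Korba, A. Garcia, and F. d'Alché-Buc. A structured prediction approach for label ranking. NeurIPS, 2018.

[13] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

[14] H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17, 2016.

[15] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40(6), 2011.

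[16] L. Tang and P. Zhang. Approximating minimum label s-t cut via linear programming. LATIN, 2012.

[17] M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.
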